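# A Price-Directed Method with a Strongly Polynomial Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schultz and Meyer proved that their shifted barrier method reaches a strictly feasible point of a bounded block angular problem in finitely many steps, provided that one exists. We replace "finitely many" by a polynomial that does not depend on the numerical data. Our deterministic method announces prices for the $J$ coupling constraints and observes only aggregate cost and resource use. It decides feasibility and strict feasibility exactly, and it finds an exact optimum when the objective is linear.

For arbitrary real data with $P$ entries it needs $O(J^2P^3)$ rounds of block subproblems, if the coordinator's own computation is unrestricted. For network blocks, and for blocks with 0-1 vertices, a second version needs polynomially many rounds for all $J$ and a strongly polynomial number of coordinator operations for each fixed $J$. For 0-1 blocks with $N$ variables the bound is $J^2N^2$ up to logarithms. The factor $N^2$ is necessary for a strict feasibility test whose subproblems may return any separating vertex.

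## 1 Block Angular Problems

We consider the problem

$$\text{minimize } c(x)\quad\text{subject to}\quad x\in\mathcal B,\quad Dx\le d, \tag{1}$$

where $\mathcal B=\mathcal B_1\times\cdots\times\mathcal B_K$ and

$$\mathcal B_k=\{x_k\mid A_kx_k=b_k,\ \ell_k\le x_k\le u_k\}.$$

All bounds are finite. The matrix $A_k$ is $M_k\times N_k$, the block diagonal matrix $A$ formed from the $A_k$ is $M\times N$, and $D$ has $J\ge1$ rows. Define

$$\sigma(x):=\min_j\,(d_j-D_jx),\qquad \sigma^*:=\max_{x\in\mathcal B}\sigma(x).$$

Problem (1) is feasible when $\sigma^*\ge0$ and strictly feasible when $\sigma^*>0$. Our statements about optimality assume $c(x)=cx$. Feasibility does not involve the objective, so for a nonlinear objective we put $c=0$ below.

Theorem 4 of Schultz and Meyer [15] says that if $\sigma^*>0$, then finitely many shifted barrier problems yield an $x\in\mathcal B$ with $Dx<d$. It gives no bound on their number. If $\sigma^*\le0$, it says only that the barrier values diverge. We shall bound the number of linear subproblems in both cases, uniformly over the data.

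We work in the price-directed setting of Dantzig and Wolfe [6]. In one *round* the coordinator announces prices $y\in\mathbb R^J_{\ge0}$, a threshold $z\in\mathbb R$ and a flag $\kappa\in\{0,1\}$. The blocks examine

$$\underset{x\in\mathcal B}{\text{minimize}}\quad z+\kappa cx+y^\top(Dx-d), \tag{2}$$

which separates into $K$ linear programs. If the minimum is nonnegative, they *accept* $(y,z)$. Otherwise they choose a vertex $x$ with negative value, not necessarily a minimizer, and send the *response*

$$r=\theta\,(1,\ cx,\ Dx-d)\in\mathbb R^{J+2}. \tag{3}$$

Here $\theta>0$ is a scale factor, which is 1 unless stated otherwise. The coordinator sees no other numerical data. At the end it supplies convex weights, and the blocks combine their stored vertices accordingly.

We give two deterministic coordinators. Each computes $\sigma^*$, a point attaining it and prices certifying it. When $\sigma^*\ge0$, each also computes an exact optimum for linear $c$.

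- For arbitrary real data with $P$ entries, $O(J^2P^3)$ rounds suffice (theorem 6). This coordinator knows the dimensions and the sparsity pattern, and we place no limit on its computation.
- If the responses have additive dimension $\rho$ (defined in section 3.1), then $O(J^2\rho^2\ln(2J\rho))$ rounds suffice (theorem 4). This coordinator knows only $J$, and for fixed $J$ its operation count is polynomial in $\rho$. For network blocks, $\rho$ is polynomial in $M+N$ whatever the real data $b,\ell,u,c,D,d$ may be (corollary 5).

Earlier bounds on the number of rounds are of three kinds.

The first kind depends on an accuracy or on the numbers in the problem. Approximation schemes need a power of the inverse accuracy (see Grigoriadis and Khachiyan [8], Chen, Graur and Sidford [3], and Kolmogorov [12]). Cutting plane methods need only its logarithm (see Vaidya [17] and Dong *et al* [7]), but their bounds for deciding feasibility still diverge as $\sigma^*\to0$. Exact oracle methods depend on the encoding length (see Grötschel, Lovász and Schrijver [9]) or on a condition number of the cuts (see Dadush, Végh and Zambelli [5]). No function of the dimensions bounds these quantities.

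The second kind is independent of the data but concerns a single price. Radzik [14] proved such a bound for Newton's method over 0-1 sets. Theorem 4 may be viewed as a counterpart for any number of prices.

The third kind comes from multidimensional parametric search (see Norton, Plotkin and Tardos [13] and Cslovjecsek *et al* [4]). These bounds are independent of the data. However, the methods simulate the comparisons made inside the block algorithm, and the exponent in their number of block solves grows with $J$.

As far as we know, ours are the first bounds in this model that are both independent of the numerical data and polynomial in $J$.

These are results on coordination complexity, and we claim no better total running time for an explicitly given linear program. In particular, the algorithm of Tardos [16] is already strongly polynomial when both $A$ and $D$ have small integer entries. The restriction on information also matters. A coordinator that sees the vertices and the bounds can finish in $O(N)$ rounds by optimizing over the affine hull of the vertices seen, although its master problem is then as large as (1).

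## 2 The Coordination Scheme

A cutting plane method usually measures progress by volume, and this is how the numerical data enter its bound. We instead remove a finite set of candidate points, build a new set from the responses received, and repeat. Section 2.1 describes the searches to be carried out, section 2.2 shows how to remove one set of candidates, and section 2.3 assembles the method.

### 2.1 Searching the Price Space

Write $v=(y,z)\in\mathbb R^{J+1}$. The response (3) defines the *cut*

$$h_r(v):=\theta\left(z+\kappa cx+y^\top(Dx-d)\right).$$

This expression is affine in $v$ and linear in $r$. Let $Y:=\{y\ge0\mid\sum_jy_j=1\}$. We use three searches, each with its own domain $\Omega$.

| search | $\Omega$ | $\kappa$ |
|---|---|---|
| strict feasibility | $Y\times\{0\}$ | 0 |
| margin | $Y\times\mathbb R$ | 0 |
| cost | $\mathbb R^J_{\ge0}\times\mathbb R$ | 1 |

Let $S$ be the set of responses received so far, and let $\mathcal B_S$ be the convex hull of the corresponding vertices. Let $U$ be the smallest threshold accepted in the current search, with $U=+\infty$ initially. A point $v\in\Omega$ is *alive* if

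$$z<U\qquad\text{and}\qquad h_r(v)\ge0\quad\forall r\in S.$$

The alive points form a convex set, which can only shrink during a search.

Every search starts with $S\ne\emptyset$. The cost search starts only when some $\bar x\in\mathcal B_S$ has $D\bar x\le d$, so that the cuts imply $z\ge-c\bar x$. Consequently, in all three searches,

$$z\text{ is bounded below on }\{v\in\Omega\mid h_r(v)\ge0\ \ \forall r\in S\}. \tag{4}$$

LEMMA 1. *Suppose no point is alive.*

*(i) In the strict feasibility search, either an accepted point proves $\sigma^*\le0$, or some $x\in\mathcal B_S$ has $Dx<d$.*

*(ii) In the margin search, $U=\sigma^*=\max_{x\in\mathcal B_S}\sigma(x)$.*

*(iii) In the cost search, the optimal value of (1) is $-U$, and it is attained in $\mathcal B_S$.*

Proof: In (i), an accepted point has $y^\top(Dx-d)\ge0$ throughout $\mathcal B$, which excludes $Dx<d$. If no point was accepted, then $\max_{x\in\mathcal B_S}y^\top(d-Dx)>0$ for every $y\in Y$. Compactness and the minimax theorem give the required $x$.

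For the other parts, let $z_S$ be the minimum of $z$ on the set in (4). It is finite, and $U\le z_S$ because no point is alive. Hence some point $(y,U)$ was accepted.

In (ii), the minimax theorem gives $z_S=\max_{\mathcal B_S}\sigma\le\sigma^*$, and acceptance gives $\sigma^*\le U$. In (iii), let $c^*$ be the optimal value of (1). Linear programming duality gives

$$z_S=-\min\{cx\mid x\in\mathcal B_S,\ Dx\le d\}\le-c^*,$$

and acceptance gives $-c^*\le U$. In each case all the inequalities are equalities. ∎

The convex weights of the final point solve a linear program with at most $J+2$ rows, whose columns can be read from $S$. Enumerating its bases takes $(|S|+J)^{O(J)}$ operations.

### 2.2 Removing Candidates

A search is divided into *stages*. At the start of a stage we fix a finite list $\mathcal H$ of affine functions that contains a positive multiple of $h_r$ for each $r\in S$.

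A *candidate* is a point of $\Omega$ that is the unique solution of $J+1$ equations, chosen from the equations $h=0$ with $h\in\mathcal H$ and the constraints defining $\Omega$. There are at most $(|\mathcal H|+J+2)^{J+1}$ candidates. They remain fixed throughout the stage.

We need the following standard fact. Given a nonempty finite set $X\subset\mathbb R^n$, one can deterministically compute a point $p\in\operatorname{conv}X$ such that every closed halfspace containing $p$ contains at least $|X|/(2n+2)$ points of $X$. This takes $C_n|X|$ operations, where $C_n$ depends only on $n$. To find $p$, compute a $1/(2n+2)$-approximation of $X$ for halfspaces, of size depending only on $n$, and take an exact centerpoint of it (see Chazelle and Matoušek [2]). Basu and Oertel [1] discuss the use of centerpoints in cutting plane methods over discrete sets.

During the stage we repeatedly announce such a point $p$ for the set of alive candidates, until none remains.

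The *cell* of a point $\hat v\in\Omega$ is the polyhedron of all $v\in\Omega$ such that, for every $h\in\mathcal H$,

$$h(\hat v)\ge0\Rightarrow h(v)\ge0\qquad\text{and}\qquad h(\hat v)\le0\Rightarrow h(v)\le0 .$$

LEMMA 2. *(i) A stage takes $O(J^2\ln(|\mathcal H|+J+2))$ rounds.*

*(ii) If some point is alive at the start of a stage, then some candidate is alive.*

*(iii) If $\hat v$ is alive at the end of a stage, then the stage produced a response $r$ for which $h_r(\hat v)\ge0$ but $h_r$ is negative somewhere on the cell of $\hat v$.*

Proof: If the announced point $p$ receives a response $r$, then no point of the halfspace $\{h_r\le h_r(p)\}$ stays alive. If $p$ is accepted, the same holds for the halfspace $\{z\le z(p)\}$. Each round therefore removes at least a fraction $1/(2J+4)$ of the alive candidates, which proves (i).

Suppose $\hat v$ is alive at the start of the stage. Its cell lies in the set (4). Since $y\ge0$ and $z$ is bounded below there, the cell contains no line, and $z$ attains its minimum over the cell at a vertex $v^\circ$. This vertex is a candidate, and it is alive because $z(v^\circ)\le z(\hat v)$. This proves (ii).

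If $\hat v$ is still alive at the end of the stage, then $z(v^\circ)\le z(\hat v)<U$ still holds. Thus $v^\circ$ must have been removed by a response with $h_r(v^\circ)<0$. Since $\hat v$ is alive, $h_r(\hat v)\ge0$. ∎

### 2.3 The Complete Method

Figure 1 shows the method. If only a strictly feasible point or a proof that none exists is wanted, the strict feasibility search may replace the last two phases.

```
SEARCH
    U ← +∞
    Repeat
        Build the list H from S and enumerate its candidates
        If no candidate is alive, return
        While some candidate is alive
            Announce an approximate centerpoint of the alive candidates
            Add the response to S, or lower U if the point is accepted

INITIAL PHASE
    Obtain the response of one vertex of B and place it in S
    If B is empty, stop

MARGIN PHASE
    Run the margin search and recover a point of margin σ* = U
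    If σ* < 0, stop: the last accepted prices prove infeasibility

COST PHASE
    Run the cost search, keeping S, and recover an optimal point
```

Figure 1: The exact coordination method.

By lemmas 1 and 2, the method is correct whenever it stops. It remains to choose $\mathcal H$ so that there are few stages.

## 3 Choosing the Candidates

If we had a list of all possible cuts, we could take it as $\mathcal H$, and one stage would suffice by lemma 2(iii). This is the familiar centerpoint argument. Our coordinator has no such list, and in general the list would be exponentially long. We give two ways of building $\mathcal H$ from the responses already received.

### 3.1 Comparing Cuts

A set of vectors is *dissociated* if no nontrivial combination of its members with coefficients $0,\pm1$ vanishes. Equivalently, its subset sums are distinct. The *additive dimension* $\rho$ of the problem is the largest size of a dissociated set of responses that the blocks can send. In this subsection we assume that $\rho$ is finite, and $\mathcal B$ may be any polytope.

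At the start of a stage, put $s:=|S|$ and

$$\mathcal H:=\{\,2s\,h_r-p\,h_{r'}\mid r,r'\in S,\ \ p=0,1,\dots,2s\,\}. \tag{5}$$

Then $|\mathcal H|\le3s^3$, and the choice $p=0$ supplies the multiples required in section 2.2.

Fix a point $\hat v$. We divide the responses with $h_r(\hat v)\ge0$ into *classes*. One class consists of those with $h_r(\hat v)=0$. For each integer $i$, another consists of those with $2^i\le h_r(\hat v)<2^{i+1}$. The classes are used only in the analysis.

The next two proofs borrow two ideas. Comparisons and coincidences among subset sums were used to infer signs by Kane, Lovett and Moran [11]. The bound on the number of classes is a form of the lemma of Goemans used by Radzik [14]. In contrast to [11], we cannot ask for comparisons at the unknown point $\hat v$. Lemma 2(iii) makes such questions unnecessary.

LEMMA 3. *Let $\mathcal H$ be given by (5). Suppose a response $r$ satisfies $r=\sum_{i=1}^m\varepsilon_ir_i$, where $\varepsilon_i=\pm1$ and the $r_i$ are distinct members of $S$ in the same class as $r$. Then $h_r\ge0$ on the cell of $\hat v$.*

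Proof: Write $h_i:=h_{r_i}$, so that $h_r=\sum_i\varepsilon_ih_i$, and let $v$ belong to the cell. In the zero class every $h_i(v)$ vanishes, so $h_r(v)=0$.

For any other class, number the $r_i$ so that $h_1(\hat v)$ is largest, and put

$$\alpha_i:=h_i(\hat v)/h_1(\hat v)\in(0,1].$$

The list $\mathcal H$ contains $2s\,h_i-p\,h_1$ for both $p=\lfloor2s\alpha_i\rfloor$ and $p=\lceil2s\alpha_i\rceil$. At $\hat v$ the first of these is nonnegative and the second is nonpositive, so the same is true at $v$. Since $h_1(v)\ge0$, we obtain

$$|h_i(v)-\alpha_ih_1(v)|\le\frac{h_1(v)}{2s}.$$

Also $\sum_i\varepsilon_i\alpha_i=h_r(\hat v)/h_1(\hat v)>1/2$, because $r$ and $r_1$ are in the same class. Using $m\le s$, we conclude that

$$h_r(v)\ge h_1(v)\left(\frac12-\frac m{2s}\right)\ge0.\qquad∎$$

THEOREM 4. *With the lists (5), each search has at most $\rho(2\rho+1)+1$ stages. The method of figure 1, and likewise the strict feasibility search, stops after*

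$$O\!\left(J^2\rho^2\ln(2J\rho)\right)$$

*rounds. The coordinator needs to know only $J$. It performs at most $C_J(2\rho)^{O(J)}$ arithmetic operations and comparisons, where $C_J$ depends only on $J$.*

Proof: Suppose a point $\hat v$ is alive after $e$ stages of a search. Then it was alive after each of them. We form the classes with respect to $\hat v$.

We first count the nonempty classes. Choose one response from each nonempty class with even index $i$, and list their values at $\hat v$ in increasing order. Each value is more than twice its predecessor, and so exceeds the sum of all the smaller ones. Since $r\mapsto h_r(\hat v)$ is linear, the chosen responses are dissociated, and there are at most $\rho$ of them. The same holds for odd indices. Including the zero class, there are at most $2\rho+1$ classes.

Now select from each of the $e$ stages a response with the property in lemma 2(iii). By lemma 3, it is not a $0,\pm1$ combination of the members of its class that were in $S$ when its stage began. It follows that the selected responses in any one class are distinct and dissociated, since a nontrivial relation would express its latest member in terms of earlier ones. Each class therefore contains at most $\rho$ selected responses, and

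$$e\le\rho(2\rho+1).$$

Each stage is finite, so the total number $T$ of rounds is finite. We always have $s\le T$, and lemma 2(i) gives

$$T=O\!\left(J^2\rho^2\ln(T+J+2)\right).$$

This implies the stated bound on $T$.

Finally, a stage has at most $(3T^3+J+2)^{J+1}$ candidates. Enumerating them, testing which are alive, computing the centerpoints and recovering the final weights all fit within the stated operation count. ∎

### 3.2 Network and Integer Blocks

Suppose that every response has the form

$$r=\sum_{i=1}^mg_ie_i,\qquad g_i\in\mathbb Z,\quad|g_i|\le G, \tag{6}$$

where $G\ge1$ and $e_1,\dots,e_m$ are fixed real vectors. These vectors are arbitrary, and the coordinator need not know them. A dissociated set of $t$ responses has $2^t$ distinct subset sums, while (6) allows at most $(2tG+1)^m$. Hence

$$\rho=O(m\ln(2mG)). \tag{7}$$

COROLLARY 5. *Let $c,D,d$ be arbitrary real data. The method of theorem 4 uses*

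$$O\!\left(J^2m^2\ln^3(2JmG)\right)$$

*rounds in each of the following cases.*

*(i) The blocks are polytopes with integer vertices whose entries have absolute value at most $G$, and $m=N+1$.*

*(ii) Each $A_k$ is totally unimodular, for example a node-arc incidence matrix, and $b,\ell,u$ are arbitrary real vectors. Here $G=1$ and $m=1+\sum_kN_k(M_k+2N_k)$.*

*(iii) The matrix $A$ is integral, its subdeterminants have absolute value at most $G$, and $b,\ell,u$ are arbitrary real vectors. Here $m$ is as in (ii), and the blocks take $\theta$ in (3) to be the absolute determinant of a basis for the returned vertex.*

*In each case, for fixed $J$, the coordinator's operation count is polynomial in $m$ and $\ln(2G)$.*

Proof: Put $e_0:=(1,0,-d)$ and $e_i:=(0,c_i,D_{\cdot i})$, where $D_{\cdot i}$ is column $i$ of $D$. Then $r=\theta e_0+\sum_i\theta x_ie_i$, which has the form (6) in case (i).

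In case (iii), the nonbasic variables of a vertex are at their bounds. Let $x_i$ be a variable of block $k$. By Cramer's rule, $\theta x_i$ is a combination of the entries of $b_k,\ell_k,u_k$ whose nonzero coefficients are, up to sign, subdeterminants of $A$. Thus (6) holds with generators $e_0$ and the products of each $e_i$ with those entries. Case (ii) is the special case in which $G=\theta=1$.

The result now follows from (7) and theorem 4. ∎

Case (ii) includes multicommodity flow problems with arbitrary real side constraints. In case (iii) the bound depends on the encoding length of $A$, but on none of the other numerical data.

### 3.3 Arbitrary Real Blocks

For general real matrices $A_k$ we have no polynomial bound on $\rho$. The responses are still rational functions of a limited number of parameters, however, and we can use algebraic dimension in place of additive dimension.

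Let $w^*\in\mathbb R^P$ list all entries of $b,\ell,u,c,d$, together with those entries of $A$ and $D$ that the sparsity pattern allows to be nonzero. In particular $P\ge M+N+J$. We divide each response by its first coordinate, so that $\theta=1$.

A vertex of $\mathcal B$ has a *label* $\beta$, consisting of the rows and columns of a basis and the choice of a bound for each nonbasic variable. There are at most $\Lambda:=2^M3^N$ formally possible labels. By Cramer's rule, the last $J+1$ coordinates of the response of a vertex with label $\beta$ are

$$r_j=\frac{p_{\beta j}(w^*)}{q_\beta(w^*)},\qquad q_\beta(w^*)\ne0,\qquad j=1,\dots,J+1. \tag{8}$$

The polynomials $p_{\beta j}$ and $q_\beta$ have degree at most $N+2$. They depend only on the label and the sparsity pattern.

We use Bézout's inequality in the following form (see Heintz [10]). Let $Z\subseteq\mathbb C^P$ be an irreducible variety, and let $g$ be a polynomial that does not vanish identically on $Z$. Then every irreducible component of $Z\cap\{g=0\}$ has dimension $\dim Z-1$, and the degrees of the components sum to at most $\deg g\cdot\deg Z$.

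Given $S$, let $\mathcal G(S)$ consist of the polynomials $p_{\beta j}-r_jq_\beta$, for all formal labels $\beta$, all $j$ and all $r\in S$. Let $\mathcal Z(S)$ be the smallest family of varieties with these two properties:

- It contains $\mathbb C^P$.
- If it contains $Z$, and $g\in\mathcal G(S)$ does not vanish identically on $Z$, then it contains the irreducible components of $Z\cap\{g=0\}$.

Call a real vector $(1,a_1,\dots,a_{J+1})$ *predicted* if there are $Z\in\mathcal Z(S)$ and a label $\beta$ such that, on $Z$,

$$q_\beta\not\equiv0\qquad\text{and}\qquad p_{\beta j}\equiv a_jq_\beta\quad\forall j .$$

Each pair $(Z,\beta)$ predicts at most one vector. At the start of a stage we now take

$$\mathcal H:=\{h_r\mid r\in S\text{ or }r\text{ is predicted}\}. \tag{9}$$

This list is determined by $S$ and the sparsity pattern, without knowledge of $w^*$.

THEOREM 6. *Let the data of (1) be arbitrary real numbers, with finite bounds and linear $c$. Suppose that the coordinator knows the dimensions and the sparsity pattern, and that its computation is unrestricted. With the lists (9), each search has at most $P+1$ stages. The method of figure 1, and likewise the strict feasibility search, stops after $O(J^2P^3)$ rounds.*

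Proof: For the analysis we maintain a variety $Z\in\mathcal Z(S)$ containing $w^*$, starting with $Z=\mathbb C^P$. Enlarging $S$ only enlarges $\mathcal Z(S)$.

Suppose a stage leaves some point $\hat v$ alive, and let $r$ be the response given by lemma 2(iii). Every member of $\mathcal H$ that is nonnegative at $\hat v$ is nonnegative on its cell. Hence $h_r\notin\mathcal H$, and $r$ was not predicted.

Let $\beta$ be a label of the vertex that produced $r$. By (8), $q_\beta$ does not vanish identically on $Z$. As $r$ was not predicted, some polynomial $g=p_{\beta j}-r_jq_\beta$ does not vanish identically on $Z$ either. But $g(w^*)=0$, and $g\in\mathcal G(S)$ once $r$ has been added to $S$. We replace $Z$ by a component of $Z\cap\{g=0\}$ that contains $w^*$.

This lowers $\dim Z$ by one, so it can happen at most $P$ times. The bound on the number of stages follows.

It remains to bound $|\mathcal H|$. Put $\gamma:=(N+2)(J+1)\Lambda|S|$. By Bézout's inequality and induction on $e$, the degrees of the members of $\mathcal Z(S)$ of codimension $e$ sum to at most $\gamma^e$. Therefore

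$$|\mathcal H|\le|S|+2\Lambda\gamma^P,\qquad\text{and so}\qquad\ln|\mathcal H|=O\!\left(P(P+\ln|S|)\right).$$

The total number $T$ of rounds is finite, and $|S|\le T$. Lemma 2(i) gives $T=O(J^2P^2(P+\ln T))$. Since $J\le P$, it follows that $T=O(J^2P^3)$. ∎

## 4 A Lower Bound

The proof of theorem 4 multiplies the number of classes by the number of selected responses in a class. We now show that quadratic growth cannot be avoided with the questions used in the strict feasibility search.

THEOREM 7. *Consider deterministic coordinators that see only the replies and ask only questions with $y\in Y$ and $z=\kappa=0$. Suppose the blocks may return any vertex with negative value in (2). For every such coordinator and every $n\ge1$, there is an instance with $J=2$, in which $\mathcal B$ is a 0-1 polytope in $\mathbb R^{6n+1}$, on which deciding strict feasibility can take more than $n^2$ rounds.*

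Proof: Take $c=0$ and $d=0$, and write $y=(1-t,t)$. Each column of $D$ gives an affine function of $t$, and any affine function can be obtained in this way. The cut of a 0-1 vector is the sum of the functions of its nonzero coordinates.

Give $4n$ columns the constant functions $\pm2^{-j}$ for $j=1,\dots,2n$. Give one further column the constant function $-1$. The other $2n$ columns are chosen as the questions arrive.

The adversary maintains an interval, initially $[0,1]$, on which all its cuts are nonnegative. It plays $n$ groups of $n$ rounds. At the start of group $i$, let $\tau_i$ be the increasing affine map of the current interval onto $[0,1]$. Assign the functions $\pm\tau_i$ to two unused columns. A question $t$ in this group is answered as follows.

- If $t$ is at least the midpoint of the current interval, keep the first quarter of the interval. Return the cut $\alpha-\tau_i$, with $\alpha$ chosen so that the cut vanishes at the right end of that quarter.
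- Otherwise keep the last quarter. Return the cut $\tau_i-\alpha$, with $\alpha$ chosen so that the cut vanishes at the left end of that quarter.

The cut is negative at $t$ and nonnegative on the interval kept. Moreover $\alpha\in(0,1)$ is a multiple of $4^{-n}$. Its binary expansion shows that the cut belongs to a 0-1 vector.

Suppose the coordinator stops within $n^2$ rounds. Complete the $n^2$ rounds with arbitrary questions, and let $\mathcal B'$ be the convex hull of the vectors used. Any $t$ in the final interval proves that $\mathcal B'$ has no strictly feasible point.

Now adjoin the unit vector of the column with function $-1$, and let $\mathcal B''$ be the new convex hull. That vector has $Dx=(-1,-1)^\top<d$. Every vector used is a vertex of both polytopes, so all replies are valid for both. The coordinator is therefore wrong on one of them. ∎

Here $\mathcal B$ is a general 0-1 polytope, as corollary 5(i) permits, and $\rho=O(n\ln(2n))$. For two coupling constraints and this kind of question, the bounds of theorem 4 and corollary 5(i) are thus optimal up to logarithmic factors. The argument does not cover variable thresholds or blocks that always return exact minimizers.

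## 5 Summary and Conclusions

The finite feasibility guarantee of Schultz and Meyer has been strengthened to a polynomial bound on the number of rounds of linear subproblems, independent of the numerical data. The new method requires no interior point, terminates with a certificate on infeasible problems, and solves linear problems exactly. Its main device is to remove all vertices of an arrangement built from earlier responses. Any point that survives forces a response that the earlier ones did not account for, and either additive or algebraic dimension limits how often this can occur.

The main limitation is the work of the coordinator. For arbitrary real blocks we have bounded only the rounds. For network and 0-1 blocks the coordinator's operation count is strongly polynomial for each fixed $J$, but its exponent grows with $J$, and we have not been able to remove that growth. The results are theoretical, and no computational experiments were made.

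## References

[1] A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM Journal on Optimization*, 27(2):866–889, 2017.

[2] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21(3):579–597, 1996.

[3] L. Chen, A. Graur, and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.

[4] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. In *ACM-SIAM Symposium on Discrete Algorithms*, 2021.

[5] D. Dadush, L.A. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. In *ACM-SIAM Symposium on Discrete Algorithms*, 2022.

[6] G.B. Dantzig and P. Wolfe. Decomposition principle for linear programs. *Operations Research*, 8(1):101–111, 1960.

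[7] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[8] M.D. Grigoriadis and L.G. Khachiyan. Coordination complexity of parallel price-directive decomposition. *Mathematics of Operations Research*, 21(2):321–340, 1996.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[10] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24(3):239–277, 1983.

[11] D.M. Kane, S. Lovett, and S. Moran. Near-optimal linear decision trees for k-SUM and related problems. *Journal of the ACM*, 66(3), 2019.

[12] V. Kolmogorov. Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920, 2026.

[13] C.H. Norton, S.A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. *Journal of Algorithms*, 13(1):79–98, 1992.

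[14] T. Radzik. Newton's method for fractional combinatorial optimization. In *IEEE Symposium on Foundations of Computer Science*, 1992.

[15] G.L. Schultz and R.R. Meyer. A structured interior point method. Computer Sciences Technical Report 934, University of Wisconsin–Madison, May 1990.

[16] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2):250–256, 1986.

[17] P.M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.
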